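# Blockmodel eigenvectors below the noise level

Claude

*Autonomous unpublished manuscript*

## Abstract

Entrywise bounds for perturbed eigenvectors are usually proved when the signal eigenvalue $\lambda$ exceeds the spectral norm of the noise $H$. We show that the sparse stochastic blockmodel does not need this condition, and we find the sharp condition that replaces it. Let $\theta>0$ be the limit of $\lambda^2/\|H\|^2$. For $1/2<\theta\le1$, the adjacency matrix still has an eigenvector close to the unperturbed one, and its error in $\infty$-norm is exactly $n^{1/2-\theta+o(1)}$. For $\theta<1/2$, every eigenvector is asymptotically orthogonal to the unperturbed one. This extends the blockmodel perturbation theorem of Eldridge, Belkin and Wang to the threshold $\lambda=\|H\|/\sqrt2$.

## 1 Introduction

Spectral methods infer the structure of a symmetric matrix $M$ from the eigenvectors of a noisy copy $A=M+H$. They rely on an eigenpair $(\lambda,u)$ of $M$ having a counterpart $(\tilde\lambda,\tilde u)$ in $A$. When does this counterpart exist, and how far is it from the original?

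The theorems of Weyl and Davis–Kahan answer in terms of $\|H\|$. Eldridge, Belkin and Wang [7] obtained finer answers by expanding $(\tilde\lambda-H)^{-1}$ in a Neumann series. For a balanced blockmodel of density $\rho$, their Theorem 3 gives
$$|\tilde\lambda-\lambda|=O(\sqrt{\log n}),\qquad \|\tilde u-u\|_\infty=O\Big(\frac{\log^\xi n}{n\sqrt\rho}\Big),$$
provided that $\rho n=\Omega(\log^p n)$ with $p>2\xi>2$. Later work reduced the logarithmic factors. A more basic restriction remained: the series diverges when $\tilde\lambda<\|H\|$. We show that the eigenvector outlasts the series.

**"Theorem".** *In the sparse blockmodel, $u$ has a counterpart in $A$ when $\lambda>\|H\|/\sqrt2$, and has none when $\lambda<\|H\|/\sqrt2$.*

To see where the constant comes from, put $\theta=\lambda^2/\|H\|^2<1$. About $n^{1-\theta}$ vertices have degree close to $\lambda^2$. Each carries a localized eigenvector with eigenvalue near $\lambda$, which interacts with $u$ at strength about $n^{-1/2}$. If these eigenvalues are evenly spread, the nearest lies at distance $n^{\theta-1}$ from $\tilde\lambda$ and changes $u$ by $n^{1/2-\theta}$.

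The main difficulty is to prove even spreading at polynomially small scales, although the noise is discrete. Our tool is a two-sided small-ball estimate for sums of diagonal resolvent entries (Theorem 5).

**Related work.** Abbe, Fan, Wang and Zhong [1] and Lei [12] proved entrywise bounds at logarithmic degree. Bhardwaj and Vu [6] weakened the eigengap assumption, and Liu, Wang and Wang [13] treat sparse heterogeneous noise. These results concern eigenvalues above $\|H\|$. The effect of large degrees on the spectrum is described in [10, 5].

The closest work is by Alt, Ducatez and Knowles, for a single block. In [3] they follow the signal eigenvalue as it enters a window containing polylogarithmically many extreme eigenvalues, which corresponds to $\theta=1$. Their Remark 1.4 states, with details omitted, that its eigenvector is close to $u$ in 2-norm. In [4] they prove localization for up to $n^{\mu}$ extreme eigenvectors, $\mu<1/24$, at densities where the signal is an outlier.

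From [4] we take the idea of deleting high-degree vertices and proving anticoncentration through a tree recursion. They use Kesten's inequality, whereas we use Fourier analysis to obtain matching upper and lower bounds. We also use the resolvent identity behind [7, 8], the leave-one-out method of [1], and a star decomposition as in [10]. The resonance argument below the threshold is in the spirit of [15, 2].

**Conventions and notations.** Eigenvectors have unit length and suitably chosen signs. An event holds w.h.p. if its probability tends to one. The proofs use a small fixed $\varepsilon>0$, on which constants $c,C$ may depend. We write $X\prec Y$, or $Y\succ X$, if $X\le n^{C_0\varepsilon}Y$ for large $n$, with an *absolute* constant $C_0$. A property holds for *most* vertices if it fails for $O(n^{1-\varepsilon})$ of them. Degrees are row sums, and $\mathcal B_s(x)$ is the graph ball of radius $s$ about $x$.

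## 2 The stochastic blockmodel

We use the setting of [7].

**Setting 1.** Fix a symmetric $P\in[0,1]^{K\times K}$ with distinct positive eigenvalues. Partition $[n]$ into blocks $V_1,\dots,V_K$ of equal size, and let $M_{xy}=\rho P_{ab}$ for $x\in V_a$, $y\in V_b$, where $\rho=\rho(n)\in(0,1]$. The symmetric matrix $A$ has independent entries $A_{xy}\sim\operatorname{Bernoulli}(M_{xy})$ for $x\le y$. Put $H=A-M$ and $d=\rho n$.

The range of $M$ consists of the *block vectors*, which are constant on each block. Its nonzero eigenvalues $\lambda_1>\dots>\lambda_K$ are fixed multiples of $d$. Note that $P_{aa}>0$ for all $a$.

**Theorem 1.** *Assume Setting 1. Fix $t\in[K]$, let $\lambda=\lambda_t$ have eigenvector $u$, and suppose that*
$$\frac{\lambda^2\log\lambda}{\log n}\longrightarrow\theta\in(0,\infty].$$
*The following hold w.h.p.*

*(a) If $\theta>1$, the $t$-th eigenpair of $A$ satisfies*
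$$|\tilde\lambda-\lambda|\le C\big(1+\sqrt{\rho\log n}\big),\qquad \|\tilde u-u\|_\infty\le \frac{C\sqrt{\log n}}{n\sqrt\rho}\,e^{C(\log n)/d}.$$

*(b) If $1/2<\theta\le1$, then $A$ has a simple eigenvalue $\tilde\lambda$, with eigenvector $\tilde u$, such that*
$$|\tilde\lambda-\lambda|\le C,\qquad\|\tilde u-u\|_2\le C/\sqrt d,\qquad \|\tilde u-u\|_\infty=n^{1/2-\theta+o(1)}.$$

*(c) If $\theta<1/2$, every eigenvector $\psi$ of $A$ satisfies $|\langle\psi,u\rangle|\le C/\sqrt d$.*

For finite $\theta$, both the maximum degree and $\|H\|^2$ are $(1+o(1))\lambda^2/\theta$; see [10, 5]. Thus $\theta$ is the ratio used in the introduction. The ranges compare as follows.

| Result | Range of $\lambda$ |
|---|---|
| Eldridge–Belkin–Wang [7] | at least $\log^p n$, $p>2$ |
| Blockmodel bounds in [1, 12] | at least of order $\log n$ |
| Limit of any argument requiring $\lambda>\Vert H\Vert$ | above $\sqrt{2\log n/\log\log n}$ |
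| Theorem 1 (sharp) | above $\sqrt{\log n/\log\log n}$ |

**Remark.** Part (a) contains Theorem 3 of [7]. Its eigenvector rate is already known for $d=\Omega(\log n)$, and we include it because the proof of (b) yields it. Our contribution is (b) and (c). We do not treat the boundary values $\theta=1/2$ and $\theta=0$.

## 3 Eigenvalue perturbation

We first delete the vertices that make $\|H\|$ large and locate the signal eigenvalue in what remains.

Choose $\varepsilon$ small in terms of $P$ and $\theta$. In particular, the other eigenvalues of $M$ are at distance at least $\varepsilon\lambda$ from $\lambda$, and $(1-\varepsilon)\theta>1$ if $\theta>1$.

If $m\asymp n$, $p\asymp\rho$ and $D=(\gamma+o(1))\lambda^2$ is an integer with $\gamma>0$ fixed, Stirling's formula gives
$$\mathbb P(\operatorname{Bin}(m,p)=D)=n^{-\gamma\theta+o(1)},\qquad \mathbb P(\operatorname{Bin}(m,p)\ge D)=n^{-\gamma\theta+o(1)}.\tag{1}$$
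For $\theta=\infty$ these probabilities are smaller than any power of $n$. For $\theta<\infty$ we have $d^2\asymp\log n/\log\log n$. Then $e^{O(d^2)}=n^{o(1)}$, and $C^s=n^{o(1)}$ whenever $d^s\le n$.

Call a vertex a *hub* if its degree is at least $\Delta=(1-\varepsilon)\lambda^2$, and let $S$ be the set of hubs. A superscript $\circ$ denotes restriction to $S^c$, extended by zero when necessary. Let $B$ be the $S\times S^c$ submatrix of $A$. The next two lemmas are proved in Appendix A.

**Lemma 2.** *With probability $1-O(1/n)$, $\|H^\circ\|\le(1-\varepsilon/3)\lambda$.*

Put $I=\{z:|z-\lambda|\le\varepsilon\lambda/10\}$, $\tau=\varepsilon\lambda/5$, and
$$G=G(z)=(z-H^\circ)^{-1},\qquad g_y=G_{yy}\qquad(z\in I).$$
The eigenvalues of $G$ on $\mathbb R^{S^c}$ lie in $[1/(3\lambda),1/\tau]$, and on this space
$$G=z^{-1}+z^{-2}H^\circ+z^{-2}H^\circ GH^\circ.\tag{2}$$
Write $\ell=(\log n)/d$ and $\delta_n=1+\sqrt{\rho\log n}$.

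**Lemma 3.** *W.h.p., for all $z\in I$ and all complex unit block vectors $v,v'$:*

1. *$\|Hv\|_2+\|H^\circ v\|_2\le C\sqrt d$ and $|\langle v',H^\circ v\rangle|\le C\delta_n$.*
2. *$|z(Gv)_y-v_y|\le C\sqrt{\ell/n}\,e^{C\ell}$ for all $y\notin S$.*
3. *If $\theta\le1$, then $|z(Gv)_y-v_y|\le1/(4\sqrt n)$ for all but $O(nd^{-1.8})$ vertices.*

**Theorem 4.** *W.h.p., $A^\circ$ has exactly one eigenvalue $\mu$ in $I$. It is simple and is the $t$-th largest. With its eigenvector $w$, it satisfies*
$$|\mu-\lambda|\le C\delta_n,\qquad\|w-u\|_2\le C/\sqrt d,\qquad \max_{y\notin S}|w_y-u_y|\le C\sqrt{\ell/n}\,e^{C\ell}.$$

*Proof.* Write $M=U\Lambda U^\top$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. Since $z-H^\circ$ is positive definite, Schur complements show that $z-A^\circ$ and $\Lambda^{-1}-U^\top GU$ have the same numbers of negative and zero eigenvalues.

By (1), $|S|\le nd^{-2}$ w.h.p. Hence (2) and Lemma 3(1) give
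$$\Lambda^{-1}-U^\top GU=\Lambda^{-1}-z^{-1}+O(\delta_n/d^2).$$
For $z\in I$ with $|z-\lambda|\ge C\delta_n$, this matrix is invertible and has $\#\{s:\lambda_s>z\}$ negative eigenvalues. This proves the claims about $\mu$.

The 2-norm bound follows because $\|(A^\circ-\lambda)u^\circ\|_2\le C\sqrt d$ and the other eigenvalues lie outside $I$. Finally,
$$w=G(\mu)Mw.\tag{3}$$
The block vector $Mw/\mu-u$ has 2-norm $O(d^{-1/2})$, and so has $\infty$-norm $O((nd)^{-1/2})$. Applying Lemma 3(2) to $Mw$ completes the proof. ∎

*Proof of Theorem 1(a).* By (1), $S$ is empty w.h.p. Apply Theorem 4. ∎

## 4 Eigenvector perturbation

From now on $\theta\le1$, and we restore the hubs. A hub $x$ resonates at $z$ when $\sum_{y\sim x}g_y$ is close to $z$. The next theorem, proved in Appendix B, determines how often this happens.

**Theorem 5 (Small-ball estimate).** *With probability $1-O(1/n)$, the following hold for all $z\in I$, $a\in[K]$ and $\eta\ge n^{-1/2+2\varepsilon}$. Probabilities refer to independent uniform samples $y_i$ from a set $Y\subset V_a$.*

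1. *Suppose that $Y$ contains most of $V_a$, and that real numbers $g'_y$ satisfy $|g'_y-g_y|\le n^{-\varepsilon}\eta$ for most $y$. Then for $k\ge\lambda^2/(2K)$,*
$$\sup_s\mathbb P\Big(\Big|\sum_{i\le k}g'_{y_i}-s\Big|\le\eta\Big)\le n^{o(1)}\eta.$$
2. *Suppose that $Y\cap S=\emptyset$, $|Y|\ge(1-d^{-3/2})|V_a|$ and $n^{-1.3\theta}\le\eta\le1$. Then for some $D=z^2+O(d^{7/4})$,*
$$\mathbb P\Big(\Big|\sum_{i\le D}g_{y_i}-z\Big|\le\eta\Big)\ge n^{-o(1)}\eta.$$

**Above the threshold.** When $\theta>1/2$ there are fewer than $\sqrt n$ hubs, and they can be treated almost independently.

*Proof of Theorem 1(b).*

*Step 1: resampling the hubs.* Put $N=n^{1-\theta+2\varepsilon}$. By (1) and first moments, w.h.p. at most $N$ vertices have degree at least $\Delta-1$, and $S$ spans no edge or loop. If $\theta<1$, every block also contains at least $n^{1-\theta}$ hubs w.h.p. To see this, apply (1) to the independent degrees from one half of the block into the other.

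Condition on $S$, on $A^\circ$, and on the absence of edges and loops inside $S$. We may assume the above bounds on the numbers of hubs, and that at most $N$ vertices have $A^\circ$-degree at least $\Delta-1$. We may also assume the conclusions of Lemmas 2 and 3(3) and Theorems 4 and 5. All of these depend only on $(S,A^\circ)$.

The rows of $B$ are now independent Bernoulli rows, each conditioned to have sum at least $\Delta$, and further conditioned on creating no hub outside $S$. Consider instead the following law. Each hub independently draws its numbers of neighbours in the blocks, conditioned on a total of at least $\Delta$. It then samples these neighbours uniformly, with replacement, from the sets $V_a\setminus S$.

Under this law, w.h.p. each hub makes at most $\log n$ draws. Since $N^2\log^2n=o(n)$, w.h.p. all draws are distinct and avoid the vertices of $A^\circ$-degree at least $\Delta-1$. The two laws therefore differ by $o(1)$ in total variation, and we use the second.

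*Step 2: the matrix on the hubs.* For $|z-\mu|\le n^{-1/2}$, let $R(z)$ be the inverse of $z-A^\circ$ on $w^\perp$, with $R(z)w=0$. Then $\|R(z)\|\le C/d$. Write $R=R(\mu)$.

The resolvent identity, in the limit $z\to\mu$, shows that $R-G(\mu)$ has rank at most $K+1$. Its trace norm is therefore $O(1/d)$, and
$$|R_{yy}-g_y(\mu)|\le n^{-1+\varepsilon}\quad\text{for most }y.\tag{4}$$
Define
$$T(z)=z-BR(z)B^\top,\qquad T_x=\mu-\sum_{y\sim x}R_{yy},\qquad \mathsf D=\operatorname{diag}(T_x)_{x\in S}.$$

For the rest of this step, condition on the numbers of draws, all at most $\log n$. Every hub makes at least $\Delta/K$ draws in some block. By Theorem 5(1),
$$\mathbb P(|T_x|\le\eta)\le n^{o(1)}\eta\qquad\text{for }\eta\ge\eta_0:=n^{-\varepsilon}/N,$$
even after conditioning on any two draws. Thus w.h.p. all $|T_x|\ge\eta_0$. The variables $\bar T_x=\max(|T_x|,\eta_0)$ satisfy $\mathbb E\bar T_x^{-1}\prec1$ and $\mathbb E\bar T_x^{-2}\prec N$, under the same conditioning.

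Each entry of $T(\mu)-\mathsf D$ is a sum of at most $\log^2n$ terms $-R_{yy'}$, with $y,y'$ two different draws. Also $\mathbb ER_{yy'}^2\le C\|R\|_F^2/n^2\le C/n$. Conditioning on those two draws gives
$$\mathbb E\sum_{x,x'}\frac{(T(\mu)-\mathsf D)_{xx'}^2}{\bar T_x\bar T_{x'}}\prec \frac{N^2}{n}.$$
When all draws are distinct, $\|B\|^2\le\log n$ and $\|T(z)-T(\mu)\|\prec n^{-1/2}$. By Markov's inequality, w.h.p. and uniformly in $z$,
$$T(z)=|\mathsf D|^{1/2}\big(\operatorname{sgn}\mathsf D+E(z)\big)|\mathsf D|^{1/2},\qquad\|E(z)\|\prec n^{1/2-\theta},\qquad\sum_x|T_x|^{-1}\prec N.\tag{5}$$

*Step 3: the eigenvector.* Put $b=Bw$ and $q=T(z)^{-1}b$. Since $e^{C\ell}=n^{o(1)}$, Theorem 4 gives $\|b\|_\infty\prec n^{-1/2}$. Hence $\||\mathsf D|^{-1/2}b\|_2^2\prec n^{-\theta}$, and (5) yields
$$|b^\top q|\prec n^{-\theta},\qquad\|q\|_2\prec n^{1/2-\theta},\qquad\|q-\mathsf D^{-1}b\|_2\prec n^{1-2\theta}.\tag{6}$$
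By the intermediate value theorem, $z-\mu=b^\top T(z)^{-1}b$ has a solution $\tilde\lambda$ within $n^{-1/2}$ of $\mu$. At $z=\tilde\lambda$, substitution shows that
$$\psi=w+R(z)B^\top q+q$$
satisfies $A\psi=\tilde\lambda\psi$.

If a vector in this eigenspace is orthogonal to $w$, its restriction to $S$ lies in the kernel of $T(\tilde\lambda)$. That restriction is then zero, and so is the vector. Thus $\tilde\lambda$ is simple.

With $\tilde u=\psi/\|\psi\|_2$ we have $\|\tilde u-w\|_2\prec n^{1/2-\theta}$. Theorem 4 now gives the eigenvalue bound, the 2-norm bound, and $\|\tilde u-u\|_\infty\prec n^{1/2-\theta}$.

*Step 4: the lower bound.* Suppose $\theta<1$. Choose a block $V_a$ on which $|Mw|$ is largest. By (3), (4) and Lemma 3(3), there is a set $Y\subset V_a$ as in Theorem 5(2) on which (4) holds, $w$ has constant sign, and $|w_y|\ge c/\sqrt n$.

Take $\eta=n^{\theta-1+4\varepsilon}$ and the corresponding $D$ at $z=\mu$. By (1), a hub in $V_a$ makes exactly $D$ draws, all in $Y$, with probability at least $n^{-\varepsilon-o(1)}$. Given this, $|T_x|\le2\eta$ with probability at least $n^{-o(1)}\eta$.

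There are at least $n^{1-\theta}$ independent trials, so w.h.p. one succeeds. For that hub, $|b_x/T_x|\succ n^{1/2-\theta}$. This dominates both the last error in (6) and $|u_x|=O(n^{-1/2})$. Hence $\|\tilde u-u\|_\infty\succ n^{1/2-\theta}$.

If $\theta=1$, we use instead that every block contains an isolated vertex w.h.p., because $d=o(\log n)$. There $\tilde u$ vanishes, so $\|\tilde u-u\|_\infty\ge\|u\|_\infty\ge n^{-1/2}$.

Two choices of $\varepsilon$ produce non-orthogonal eigenvectors with simple eigenvalues, and hence the same eigenvector. Letting $\varepsilon\to0$ gives the stated exponent. ∎

**Below the threshold.** Now let $\theta<1/2$. We show that an eigenvector correlated with $u$ would force a new vertex to carry more weight than symmetry permits. Put
$$\kappa=\tfrac1{50}\min(\theta,\tfrac12-\theta),\qquad\eta=n^{-\theta-\kappa},$$
and take $\varepsilon$ much smaller than $\kappa$. Let $\mathcal Z$ be a grid of spacing $\eta$ in $I$. For $z\in\mathcal Z$ write
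$$\zeta=z+i\eta,\qquad\Gamma=(\zeta-A)^{-1},\qquad\Phi=\Gamma u,\qquad v=u+M\Phi.$$
Note that $v$ is a block vector. The following lemmas are proved in Appendix C.

**Lemma 6.** *W.h.p., for every $z\in\mathcal Z$, most $y$ satisfy $|\Gamma_{yy}-g_y|\prec\eta$.*

**Lemma 7.** *W.h.p., for every $z\in\mathcal Z$ with $\|v\|_2\ge n^{-2\varepsilon}/\eta$, most $y$ satisfy $|\Phi_y-(Gv)_y|\le n^{-1/2-\varepsilon}\|v\|_2$.*

*Proof of Theorem 1(c).* If $A\psi=\tilde\lambda\psi$, then $|\tilde\lambda-\lambda||\langle\psi,u\rangle|\le\|Hu\|_2\le C\sqrt d$. This settles the eigenvalues outside $I$.

Suppose that $A$ satisfies the conclusions of Lemmas 2, 3, 6, 7 and Theorem 5, and has an eigenpair with $\tilde\lambda\in I$ and $|\langle\psi,u\rangle|\ge n^{-\varepsilon}$. We show that this event has probability $o(1)$.

Choose $z\in\mathcal Z$ within $\eta$ of $\tilde\lambda$. The spectral theorem gives
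$$\|v\|_2\ge|u^\top v|\ge\lambda|\operatorname{Im}u^\top\Gamma u|\ge n^{-2\varepsilon}/\eta.$$
On some block $V_a$, the value $v_a$ of $v$ satisfies $|v_a|\ge\|v\|_2/\sqrt n$. Let $\Omega_a$ be the event that all this occurs with block $a$.

On $\Omega_a$, Lemmas 3(3), 6 and 7 provide a set $Y\subset V_a$ as in Theorem 5(2) on which
$$|z\Phi_y-v_a|\le|v_a|/2,\qquad|\Gamma_{yy}-g_y|\prec\eta,\qquad\|\Gamma e_y\|_2^2=|\operatorname{Im}\Gamma_{yy}|/\eta\prec1.\tag{7}$$

Add a vertex $x$ to $V_a$, with edges drawn from the model. Call the new adjacency matrix $A^+$, extend $u$ to a block vector $u^+$, and put $\Phi^+=(\zeta-A^+)^{-1}u^+$. Schur's formula gives
$$\Phi_x^+=\frac{u_x^++\sum_{y\sim x}\Phi_y}{\zeta-A^+_{xx}-\sum_{y,y'\sim x}\Gamma_{yy'}},\tag{8}$$
where the sums run over neighbours in $[n]$.

Condition on $A\in\Omega_a$, and take $D$ from Theorem 5(2). By (1), with probability $\succ n^{-\theta}$ the vertex $x$ has no loop and exactly $D$ neighbours, all in $Y$. Given this, the neighbours are independent uniform samples $y_i$ from $Y$, up to total variation $n^{-1+o(1)}$. The event $F=\{|\sum_i g_{y_i}-z|\le\eta\}$ has probability at least $n^{-o(1)}\eta$.

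The law of these samples has density at most $(1-d^{-3/2})^{-D}=n^{o(1)}$ with respect to sampling from $V_a$. By Theorem 5(1), $F$ therefore has probability $\prec\eta$ given any two samples. Moreover, $\mathbb E|\Gamma_{y_1y_2}|^2\prec1/n$ by (7). Hence
$$\mathbb P\Big(F,\ \Big|\sum_{i\ne j}\Gamma_{y_iy_j}\Big|>\eta\Big)\prec\frac{\eta}{n\eta^2}\le n^{-\kappa}\eta,$$
which is negligible compared with $\mathbb P(F)$.

So, with probability $\succ n^{-\theta}\eta$, the denominator in (8) has modulus $\prec\eta$. On the same event, (7) shows that the numerator has modulus $\succ1/(\eta\sqrt n)$. It follows that
$$\mathbb E\sum_{z\in\mathcal Z}\eta^2|\Phi_x^+|^2\succ\mathbb P(\Omega_a)\,\frac{n^{-\theta}\eta}{n\eta^2}=\mathbb P(\Omega_a)\,n^{\kappa-1}.$$

On the other hand, the spectral theorem gives $\sum_{z\in\mathcal Z}\eta^2\|\Phi^+\|_2^2\le C$ deterministically. The vertices of $V_a\cup\{x\}$ are exchangeable, so the expectation above is $O(1/n)$. Therefore $\mathbb P(\Omega_a)\prec n^{-\kappa}$ for each $a$. ∎

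## A Results concerning the graph without hubs

### A.1 Neighbourhoods

For $\theta<\infty$, let $r$ be the largest integer with $d^r\le n^{1/2-\varepsilon}$.

**Lemma 8.** *Let $\theta<\infty$ and fix $\gamma,\delta>0$. With probability $1-O(1/n)$:*

1. *All degrees are at most $\log n$, and their sum is at most $2nd$. For all $x$ and $s\le r+1$, $|\mathcal B_s(x)|\le n^{o(1)}d^s$. Each such ball has $O(1)$ edges and loops beyond a spanning tree.*
2. *If $s\le r$ and $d^s\le n^{\gamma\theta/2}$, each $\mathcal B_s(x)$ contains $O(1)$ vertices of degree at least $\gamma\lambda^2$.*
3. *At most $n^{(1-\gamma\theta)_++\delta}$ vertices have degree at least $\gamma\lambda^2-1$.*

*Proof.* The degree bounds are Chernoff bounds. Sphere sizes are dominated by the generations $Z_s$ of a $\operatorname{Bin}(n,\rho)$ branching process. Since $e^p-1\le2p$ on $[0,1]$, induction gives
$$\mathbb E\exp\big(Z_s/(2d)^s\big)\le e.\tag{9}$$
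Thus all spheres have size at most $5(2d)^s\log n$ with the required probability. Given a breadth-first search tree of this size, the unexamined pairs are independent. The probability of $k$ extra edges is at most $(\rho|\mathcal B_{r+1}(x)|^2)^k\le n^{-\varepsilon k}$. A large constant $k$ proves (1).

A vertex counted in (2) has at least $\gamma\lambda^2-O(1)$ children in the search tree. At each step this has conditional probability at most $n^{-\gamma\theta+o(1)}$. It occurs $k$ times in $n^{\gamma\theta/2+o(1)}$ steps with probability at most $n^{-k\gamma\theta/2+o(1)}$. Again take $k$ large.

For (3), the degrees of $k$ fixed vertices become independent when the edges among them are ignored. The $k$-th factorial moment of the count is therefore at most $n^{k(1-\gamma\theta)+o(1)}$. Apply Markov's inequality with $k$ large. ∎

In particular, $|S|\le n^{1-\theta+2\varepsilon}$ with probability $1-O(1/n)$ when $\theta\le1$.

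### A.2 Proof of Lemma 2

We use the following case of [11, Theorem 2.1]. Consider a loopless graph with independent edges of probability at most $d/n$. With probability at least $1-1/n$, deleting the edges incident to any set of at most $10n/d$ vertices leaves an adjacency matrix within $C_1(\sqrt d+\sqrt{d'})$ of the original expectation. Here $d'$ is the remaining maximum degree and $C_1$ is absolute.

Choose $\gamma$ with $C_1\sqrt\gamma\le\varepsilon/7$, and let $W$ be the set of vertices of degree at least $\gamma\lambda^2$. If $\theta=\infty$, then $W$ is empty with the required probability. Otherwise $|W|\le n/d$ by Lemma 8(3). Deleting all loops and all edges meeting $W$ leaves a matrix within $\varepsilon\lambda/7+O(\sqrt d)$ of $M$.

The loops and the edges inside $W$ have norm $O(1)$, by Lemma 8(2). After restriction to $S^c$, the other deleted edges form a bipartite graph with matrix $F$ indexed by $(W\setminus S)\times W^c$.

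The diagonal entries of $FF^\top$ are less than $\Delta$. Each row has $O(1)$ nonzero off-diagonal entries by Lemma 8(2), and each of these is $O(1)$ by Lemma 8(1). Hence $\|F\|\le\sqrt{\Delta+C}\le(1-\varepsilon/2)\lambda+1$. Adding the three bounds proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $v,v'$ belong to a fixed real orthonormal basis of block vectors. Bernstein's inequality gives $|\langle v',Hv\rangle|\le C\delta_n$ w.h.p.

Split $H$ into its two triangular parts. Each maps $v$ to a vector with independent entries, whose second and fourth moments are $O(d/n)$ and $O(d^2/n^2)$. Hence w.h.p. $\|Hv\|_2^2\le Cd$ and $\|Hv\|_4^4\le d^{2.2}/n$.

A four-step walk with no edge used exactly once is closed. Thus $\mathbb EH^4$ is diagonal, with entries $O(d^2)$, and $\|H^2v\|_2\le d^{1.1}$ w.h.p. Up to constants, these bounds extend by linearity to all unit block vectors.

*Parts 1 and 3.* If $\theta>1$, then $H^\circ=H$ w.h.p. Otherwise the absolute row sums of $H$ are $n^{o(1)}$, so
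$$\|(H-H^\circ)f\|_2\le n^{o(1)}\sqrt{|S|}\,\|f\|_\infty.$$
This proves part 1. Now take $f=v/z+Hv/z^2$, for which $(z-H)f=v-H^2v/z^2$. The same inequality gives
$$\|zGv-v^\circ-(Hv)^\circ/z\|_2\le Cd^{-0.9}.$$
Together with the bound on $\|Hv\|_4$, this proves part 3 by counting large coordinates.

*Part 2.* Fix $y$ and a vector $f$ independent of row $y$, with $\|f\|_2\le1/\tau$. For any fixed $L,\delta>0$, with probability $1-O(n^{-L})$,
$$|(Hf)_y|\le C\sqrt{\ell/n}+C\|f\|_\infty\log n,\tag{10}$$
$$|(Hf)_y|\le C_\delta n^{-1/2}e^{C_\delta\ell}+2\delta d\|f\|_\infty.\tag{11}$$
The first bound is Bernstein's inequality. For the second, let $J=\{x:|f_x|>C'e^{C'\ell}/(d\sqrt n)\}$. For large $C'$ we have $\rho|J|\le\delta d\,e^{-1-L\ell/\delta}$. So $y$ has at least $\delta d$ neighbours in $J$ with probability at most $(e\rho|J|/\delta d)^{\delta d}\le n^{-L}$. Otherwise $J$ contributes at most $2\delta d\|f\|_\infty$, and (10) handles the remaining coordinates.

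For $y\notin S$, let $G'$ be the resolvent of $H$ restricted to $(S\cup\{y\})^c$, and let $h$ be row $y$ restricted to this set. Put $X=Gv$ and $X'=G'v$. Schur's formula gives
$$X_y=g_y(v_y+h^\top X'),\qquad g_y^{-1}=z-H_{yy}-h^\top G'h,\qquad X'=X-(X_y/g_y)Ge_y.$$
Thus $\|X'\|_2\le1/\tau$ and $\|X'\|_\infty\le C\|X\|_\infty$. W.h.p. all rows satisfy $\|h\|_2^2\le C(d+\log n)$, so $|zg_y-1|\le C(1+\ell)/d$.

The vector $X'$ depends on row $y$ only through $S$. By Lemma 8(2), $S$ consists of the hubs of the graph without $y$ and $O(1)$ further vertices. So $X'$ is one of $n^{O(1)}$ candidates independent of row $y$. A union bound gives (10) and (11) for $f=X'$, for all $y$, all basis vectors $v$, and all $z$ in a grid of spacing $n^{-2}$.

With $\delta$ small, (11) yields $\|X\|_\infty\le Ce^{C\ell}/(d\sqrt n)+\|X\|_\infty/2$. Inserting the resulting bound into (10) gives $|h^\top X'|\le C\sqrt{\ell/n}\,e^{C\ell}$. This proves part 2 on the grid, and $\|G(z)-G(z')\|\le|z-z'|/\tau^2$ extends it to $I$. ∎

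### A.4 Locality of the resolvent

Let $\theta<\infty$, and assume the conclusions of Lemmas 2 and 8. For $y\notin S$ and $s\le r$, let $A_{y,s}$ be the restriction of $A$ to $\mathcal B_s(y)\setminus S$. Put $f_y=(z-A_{y,s})^{-1}e_y$.

**Lemma 9.** *For every $z\in I$ there is a vector $\beta_y$, supported at distance $s+1$ from $y$, such that*
$$Ge_y=f_y+G(\beta_y-M^\circ f_y),\qquad\|f_y\|_1\le n^{o(1)},\qquad\|\beta_y\|_2^2\le n^{o(1)}d^{-s}.$$
*Moreover, $\|Ge_y-f_y\|_2^2+|g_y-f_y(y)|\le n^{o(1)}d^{-s}$.*

*Proof.* Every principal submatrix of $A_{y,s}$ has norm at most $\|H^\circ\|+\rho|\mathcal B_s(y)|\le z-\tau$.

Iterating Schur's formula expresses $f_y(x)$ as a sum over self-avoiding paths from $y$ to $x$. Each vertex of a path contributes a diagonal resolvent entry of a principal submatrix, which lies in $(0,1/\tau]$. There are $O(1)$ paths, since the cycle space of the ball has bounded dimension. Hence $|f_y(x)|\le C\tau^{-1-\operatorname{dist}(x,y)}$.

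Define $\beta_y$ by $(z-A^\circ)f_y=e_y-\beta_y$. The identity follows, and Lemma 8(1) gives the bounds on $f_y$ and $\beta_y$. With $p=\beta_y-M^\circ f_y$, we have
$$g_y=f_y(y)+f_y^\top p+p^\top Gp.$$
To finish, use $f_y^\top\beta_y=0$, $|f_y^\top Mf_y|\le\rho\|f_y\|_1^2$ and $\|Mf_y\|_2\le dn^{-1/2}\|f_y\|_1$. ∎

## B Proof of the small-ball estimate

### B.1 A recursion on a random tree

Consider the tree with a root of type $a$, in which a vertex of type $b$ has independent $\operatorname{Poisson}(\rho P_{bb'}|V_{b'}|)$ numbers of children of each type $b'$. Hubs are again the vertices of degree at least $\Delta$.

Let $\phi(s)=1/(z-s)$ on $[0,z-\tau]$, continued to the right by its tangent line. Then $z^{-2}\le\phi'\le\tau^{-2}\le1$, and $\phi'$ is 1-Lipschitz. Put $\hat g_x=0$ in generation $r+1$. In earlier generations put
$$\hat g_x=\mathbf 1\{x\text{ is not a hub}\}\ \phi\Big(\sum_{y\text{ child of }x}\hat g_y\Big).$$
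Let $\hat g$ be the value at the root, and let $\sigma_k=d^{-(3k+5)/2}$.

**Lemma 10.** *Uniformly in $z\in I$:*

1. *For each fixed $k\ge0$, two copies of $\hat g$ can be coupled so that $\mathbb P(c_k\sigma_k\le\hat g'-\hat g\le C_k\sigma_k)\ge c_k$.*
2. *For every $L$ there is $L'$ such that $|\mathbb Ee^{i\xi\hat g}|\le d^{-L}$ for $d^{L'}\le|\xi|\le d^r$.*

*Proof.* Since $\phi(s)\le1/z+s/\tau^2$, induction gives $\|\hat g_x\|_{L^8}\le2/z$, even without the indicator. In generations up to $r$, we also have $\hat g_x\ge1/z$ with probability $1-o(1)$.

For $x$ in a generation $k<r$, the argument of $\phi$ is compound Poisson. Its variance is therefore of order $d^{-1}$, and its fourth central moment is $O(d^{-2})$. A hub occurs with probability at most $n^{-\theta/2}$, so the indicator changes $L^4$ norms by at most $n^{-\theta/16}$. Consequently, the difference of two independent copies of $\hat g_x$ has $L^2$ and $L^4$ norms of order $d^{-5/2}$.

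Condition on generations $0,\dots,k$, and resample the rest to obtain $\hat g'$. For $x$ in generation $i\le k$, let $Z_x$ count the descendants in generation $k$ whose path from $x$ contains no hub before generation $k$. In conditional norms,
$$c^{k-i+1}\frac{Z_x}{d^{4(k-i)+5}}\le\|\hat g_x-\hat g_x'\|_{L^2}^2\le\|\hat g_x-\hat g_x'\|_{L^4}^2\le C^{k-i+1}\frac{Z_x}{d^{4(k-i)+5}}.\tag{12}$$
This follows by induction towards the root from the bounds on $\phi'$. Indeed, the differences at the children are independent and symmetric, so their variances add and they satisfy $\|\sum X_y\|_{L^4}^2\le\sqrt3\sum\|X_y\|_{L^4}^2$.

Call every vertex of generation $k$ *rich*. Call an earlier vertex rich if it is not a hub and has at least $cd$ rich children. For small $c$, induction and the Poisson lower tail show that a vertex is rich with probability at least $1-2e^{-cd}$.

For fixed $k$, this and Markov's inequality give $Z_{\rm root}\asymp d^k$ with probability at least $1/2$. Part 1 follows from (12), symmetry, and the Paley–Zygmund and Chebyshev inequalities.

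For part 2, define $j$ by $d^{30.5j}\le\xi^2<d^{30.5(j+1)}$, and put $k=10j<r$. Taking $L'$ large makes $j$ as large as we need. Write $X\approx d^{pj}$ if $\log_dX=pj+O(1+j/\log d)$.

Bound (9) also holds for this tree, and $d^3\gg\log n$. So, except with probability $O(e^{-cd})$, the following hold:

- The root is rich.
- Generation $j$ has at most $d^3(2d)^j$ vertices.
- Each of these vertices has $Z_x\le d^3(2d)^{9j}$.

Condition on such generations $0,\dots,k$. The root value is a function of the independent values $\hat g_x$ in generation $j$. Each partial derivative is either zero or a product of $j$ values of $\phi'$, and so is $j$-Lipschitz in the $\ell^1$ norm. Expanding about the conditional means, with deviations $\delta_x$, gives
$$\hat g=\text{const}+\sum_xa_x\delta_x+\mathcal R,\qquad|\mathcal R|\le j\Big(\sum_x|\delta_x|\Big)^2.$$
By (12), $\mathbb E|\mathcal R|$ is at most a quantity $\approx d^{2j-27j}$. Hence $|\xi|\,\mathbb E|\mathcal R|\le d^{-9j}$.

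At least $(cd)^j\ge d^{0.9j}$ vertices of generation $j$ are joined to the root by rich paths. For these, $a_x\approx d^{-2j}$ and $Z_x\approx d^{9j}$. By (12), the variable $X=\xi a_x(\hat g_x-\hat g_x')$ has $\mathbb EX^2\approx d^{-j/2}$ and $\mathbb EX^4\approx d^{-j}$. Thus
$$|\mathbb Ee^{i\xi a_x\delta_x}|^2=\mathbb E\cos X\le1-\tfrac12\mathbb EX^2+\tfrac1{24}\mathbb EX^4\le1-d^{-0.6j}.$$
Multiplying over these vertices and removing the conditioning,
$$|\mathbb Ee^{i\xi\hat g}|\le e^{-d^{0.3j}/2}+d^{-9j}+O(e^{-cd})\le d^{-L}.\qquad∎$$

### B.2 From the tree to the graph

We use McDiarmid's inequality [14]. If a real function of $n$ independent variables changes by at most $Q$ when one variable changes, it deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(nQ^2)}$.

Let $h$ be a real function of a rooted graph with types, with $|h|\le1$. View $\sum_{y\in V_a}h(\mathcal B_{r+1}(y))$ as a function of the independent lists $(A_{xy})_{y\ge x}$.

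Two graphs that satisfy Lemma 8(1) and differ in $k$ lists differ in at most $2k\log n$ edges. Only balls containing an endpoint of such an edge can change. On these graphs, the sum is therefore $n^{1/2-\varepsilon+o(1)}$-Lipschitz in Hamming distance. Extend it to all graphs with the same Lipschitz constant and with values in $[-n,n]$. This changes its mean by $O(1)$. The extension deviates from its mean by more than $n^{1-\varepsilon/2}$ with probability at most $\exp(-n^{\varepsilon-o(1)})$.

Breadth-first search couples a ball with the tree of B.1, with failure probability at most $n^{-2\varepsilon+o(1)}$. Indeed, if at most $m=n^{1/2-\varepsilon+o(1)}$ vertices are explored, Poisson approximation, depletion and extra edges cost $O(mn\rho^2+m^2\rho)$ in total.

So, with probability $1-O(1/n)$, the block averages of any prescribed $n^{O(1)}$ functions $h$ are within $O(n^{-\varepsilon/2})$ of their expectations on the tree.

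If $\mathcal B_{r+1}(y)$ is a tree and $y\notin S$, the recursion of B.1 on this ball computes $f_y(y)$ for $s=r$. This is because all subtree resolvent entries lie in $(0,1/\tau]$, so the linear part of $\phi$ is never used. By Lemma 9, the value differs from $g_y$ by at most $n^{-1/2+\varepsilon+o(1)}$.

Apply the comparison to the following functions, with $z$ and $\xi$ on grids of spacing $n^{-2}$: the indicator of not being a tree, the real and imaginary parts of $e^{i\xi\hat g}$, and indicators of intervals for $\hat g$. Since $g_y$ is 1-Lipschitz in $z$, we obtain two facts for all $z\in I$.

**(F1)** For fixed $L$, we have $\big||V_a|^{-1}\sum_{y\in V_a}e^{i\xi g_y}\big|\le2d^{-L}$ whenever $d^{L'}\le|\xi|\le Cn^{1/2-2\varepsilon}$.

**(F2)** Fix $k$ and $L_1>(3k+5)/2$, and let $Y$ be as in Theorem 5(2). There are $b_k,b_k'\asymp1/d$ with $b_k'-b_k\asymp\sigma_k$, each within $d^{-L_1}$ of $g_y$ for at least $d^{-L_1-1}|Y|$ vertices $y\in Y$.

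For (F2), partition $[0,1]$ into intervals of length at most $d^{-L_1}$, using $O(d^{L_1})$ intervals. Call an interval popular if it contains the recursion values of at least $d^{-L_1-1}|Y|$ vertices of $Y$. The popular intervals account for a fraction $1-o(1)$ of $V_a$, and so have probability $1-o(1)$ on the tree. With positive probability, the coupling in Lemma 10(1) has difference of order $\sigma_k$ and both values in popular intervals. Take their centres.

### B.3 Proof of Theorem 5

Fix $L=4K/\theta$ in (F1), and let $\Psi$ be the characteristic function of one summand.

*Upper bound.* Esseen's inequality [9] states that every real random variable $X$ satisfies
$$\sup_s\mathbb P(|X-s|\le\eta)\le C\eta\int_{|\xi|\le1/\eta}|\mathbb Ee^{i\xi X}|\,d\xi.$$
The hypotheses and (F1) give $|\Psi(\xi)|\le3d^{-L}$ for $d^{L'}\le|\xi|\le1/\eta$. The probability is thus at most $C\eta d^{L'}+C(3d^{-L})^k$. The last term is at most $n^{-2+o(1)}$.

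*Lower bound.* We use most of the samples to smooth the distribution, and the rest to move it to $z$.

Choose a real Schwartz function $\chi\le\mathbf 1_{[-1,1]}$ with positive integral and compactly supported Fourier transform. For example, take $c(1-s^2)h(Cs)^2$, where $h\neq0$ is real and Schwartz with compact Fourier support, $C$ is large and $c$ is small. Let $\Sigma$ be the sum of $D'=\lfloor z^2-z^{7/4}\rfloor$ samples, and put
$$p(s)=\eta^{-1}\mathbb E\chi\big((\Sigma-s)/\eta\big)\le\eta^{-1}\mathbb P(|\Sigma-s|\le\eta).$$

By (2) and $\|H\|_F^2\le Cnd$, the average of $|g_y-1/z|$ over $Y$ is $O(d^{-2})$. Hence $\mathbb E|\Sigma-D'/z|=O(1)$. The integral of $p$ over an interval of sufficiently large constant length about $D'/z$ is therefore at least $\frac12\int\chi$. So $p(s_0)\ge c$ for some $s_0=z-z^{3/4}+O(1)$.

By (F1), $|\Psi(\xi)|\le3d^{-3/2}$ for $d^{L'}\le|\xi|\le C/\eta$. In this range $|\Psi(\xi)|^{D'}\le n^{-1.4\theta}$. Fourier inversion gives
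$$|p(s)-p(s_0)|\le Cd^{2L'}|s-s_0|+Cn^{-0.1\theta}.$$
Consequently,
$$\mathbb P(|\Sigma-s|\le\eta)\ge c\eta/2\qquad\text{whenever }|s-s_0|\le d^{-2L'-1}.\tag{13}$$

Fix $k_1$ with $\sigma_{k_1}\le d^{-2L'-2}$. Apply (F2) for $0\le k\le k_1$, with $L_1$ large and at least $2L'+4$. We build a list of centres whose sum approaches $z-s_0$ from below.

1. Start with $\lceil d^{1.6}\rceil$ copies of each $b_k$. Their sum is $O(d^{0.6})<z-s_0$.
2. Append $O(d^{7/4})$ copies of $b_0$, until the deficit lies in $[0,b_0)$.
3. For $k=0,\dots,k_1$, replace copies of $b_k$ by $b_k'$ as long as the deficit stays nonnegative.

Each stage of step 3 needs $O(d^{3/2})$ replacements, so enough copies are available. The final deficit is $O(\sigma_{k_1})$.

Take one further sample for each entry of the list. With probability at least $\exp(-O(d^{7/4}\log d))=n^{-o(1)}$, every sample lies within $d^{-L_1}$ of its entry. The sum of these samples is then within $d^{-2L'-1}$ of $z-s_0$, and (13) completes the proof. ∎

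## C Resolvent estimates below the threshold

Let $\mathcal E$ be the event on which Lemmas 2 and 8 and Theorem 5 hold. It has probability $1-O(1/n)$. The proofs of these results, and of Lemma 9, are unchanged if one vertex is deleted while $\lambda,\Delta,I$ are kept fixed. On $\mathcal E$ we have $|S|\le n^{1-\theta+2\varepsilon}$ and $\|B\|\le\log n$.

### C.1 Proof of Lemma 6

We first prove a weaker bound. It implies that few hubs resonate, and this in turn gives the full bound.

*Step 1: a first estimate.* Work on $\mathcal E$. Put $|\Gamma|=(\Gamma\Gamma^*)^{1/2}$ and $\|f\|_*^2=f^*|\Gamma|f\le\|f\|_2^2/\eta$. For $y\notin S$, let
$$W_y=BGe_y,\qquad p=M^\circ Ge_y+W_y-i\eta Ge_y.$$
Then $(\zeta-A)Ge_y=e_y-p$, and so
$$\Gamma_{yy}=g_y+(Ge_y)^\top p+p^\top\Gamma p.$$
Here $(Ge_y)^\top W_y=0$ and $|p^\top\Gamma p|\le\|p\|_*^2$. Also $\operatorname{tr}(GMG)+\|MG\|_F^2=O(1)$ and $n^{-1+\varepsilon}\le\eta^2$. Hence, for most $y$,
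$$|\Gamma_{yy}-g_y|\le C\eta+3\|W_y\|_*^2.\tag{14}$$

Applying Lemma 9 with radius $s-1$ to the neighbours of each hub gives
$$\frac1n\sum_y\ \sum_{x\in S:\ \operatorname{dist}(x,y)>s}W_y(x)^2\prec n^{-\theta}d^{-s}\qquad(1\le s\le r).\tag{15}$$
Take the largest $s$ with $d^s\le n^{\theta-4\varepsilon}$. By Lemma 8, most $y$ have no hub within distance $s$. So most $y$ satisfy
$$\|W_y\|_2^2\prec n^{-2\theta},\qquad|\Gamma_{yy}-g_y|\prec n^{-\theta+\kappa}.\tag{16}$$

*Step 2: few eigenvalues lie near $z$.* Let $\Gamma_S$ and $\Gamma_{S^c}$ denote the corresponding sets of rows of $\Gamma$. They satisfy
$$(\zeta-H^\circ)\Gamma_{S^c}=\mathrm{Id}_{S^c}+M^\circ\Gamma_{S^c}+B^\top\Gamma_S.$$
Use $\|M^\circ\Gamma_{S^c}\|_F\le Cd/\eta$ and $\eta\|\Gamma e_x\|_2^2=|\operatorname{Im}\Gamma_{xx}|$. On $\mathcal E$ this gives
$$\eta^2\|\Gamma\|_F^2\prec n\eta^2+\sum_{x\in S}\eta|\Gamma_{xx}|\prec n^{1-\theta}.\tag{17}$$

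Fix $x$, and let $\Gamma'$ be the resolvent of the graph without $x$. Then
$$\Gamma_{xx}^{-1}=\zeta-A_{xx}-\sum_{y,y'\sim x}\Gamma'_{yy'}.$$
Condition on that graph and assume that it satisfies $\mathcal E$. Condition also on $A_{xx}$ and on the numbers of neighbours of $x$ in the blocks, with degree between $\Delta$ and $\log n$. Up to total variation $n^{-1+o(1)}$, the neighbours are independent uniform samples.

Put $\eta_1=n^{-\theta/4}$. By (16), Theorem 5(1) applies to $g_y'=\operatorname{Re}\Gamma'_{yy}$ in the block with the most neighbours. Thus the real part of the diagonal sum is within $2\eta_1$ of $z-A_{xx}$ with probability $\prec\eta_1$.

By (17), an off-diagonal term has second moment $\prec n^{\theta+2\kappa-1}$. The off-diagonal sum therefore exceeds $\eta_1$ in modulus with probability $\prec n^{3\theta/2+2\kappa-1}\le\eta_1$.

Outside these two events, $\eta|\Gamma_{xx}|\le\eta/\eta_1\le\eta_1$. In all cases $\eta|\Gamma_{xx}|\le1$. Since $\mathbb P(x\in S)\prec n^{-\theta}$, we obtain
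$$\mathbb E\big[\eta|\Gamma_{xx}|\mathbf 1_{x\in S}\big]\prec n^{-5\theta/4}.$$
By (17), and since $\eta^2\|\Gamma\|_F^2\le n$ off $\mathcal E$, it follows that $\mathbb E\,\eta^2\|\Gamma\|_F^2\prec n^{1-5\theta/4}$.

The quantity $\eta^2\|\Gamma\|_F^2$ is the sum, over the eigenvalues of $A$, of a function of total variation 2. Changing one list $(A_{xy})_{y\ge x}$ is a perturbation of rank at most 2. By interlacing, it changes this sum by at most 4. McDiarmid's inequality now shows that, w.h.p., for all $z\in\mathcal Z$,
$$\eta^2\|\Gamma\|_F^2\prec n^{1-5\theta/4}+\sqrt n\prec n^{1-\theta-11\kappa}.\tag{18}$$

*Step 3: the full bound.* Call a hub $x$ resonant if $\eta|\Gamma|_{xx}>n^{-4\kappa}$. Since $(|\Gamma|_{xx})^2\le\|\Gamma e_x\|_2^2$, (18) shows that there are $\prec n^{1-\theta-3\kappa}$ resonant hubs.

Take the largest $s$ with $d^s\le n^{\theta+2\kappa}$. By Lemma 8(1), for most $y$ the ball $\mathcal B_s(y)$ contains $\prec n^{2\kappa}$ hubs, none of them resonant. Split $W_y$ into its parts inside and outside this ball. By Cauchy–Schwarz, (16) and (15), most $y$ satisfy
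$$\|W_y^{\rm in}\|_*^2\prec n^{2\kappa}\,n^{-2\theta}\,\frac{n^{-4\kappa}}\eta=\eta,\qquad\|W_y^{\rm out}\|_*^2\prec\frac{n^{-2\theta-2\kappa}}\eta=\eta.$$
Substituting into (14) proves the lemma. ∎

### C.2 Proof of Lemma 7

Work on $\mathcal E$. By hypothesis, $\|\Phi\|_2\le1/\eta\prec\|v\|_2$. Restrict the identity $(z-H)\Phi=v-i\eta\Phi$ to $S^c$. With $q=B^\top\Phi_S$, this gives
$$\Phi^\circ=Gv+Gq-GM\Phi_S-i\eta G\Phi.$$
The columns of $M$ indexed by $S$ form a matrix of norm at most $\rho\sqrt{n|S|}$. The last two terms therefore have norm $\prec n^{-\theta/2}\|v\|_2$.

The vector $q$ is supported on neighbours of hubs, and $\|q\|_2\prec\|v\|_2$. Apply Lemma 9 with the largest $s$ such that $d^s\le n^{\theta/4}$:
$$Gq=\sum_yq_yf_y+G\sum_yq_y\beta_y-GM^\circ\sum_yq_yf_y.$$
The first sum is supported on $\prec n^{1-3\theta/4}$ vertices.

By Lemma 8(2) with $\gamma=3/4$, each vertex is within distance $s+2$ of $O(1)$ hubs. It therefore lies in the supports of $O(\log n)$ of the vectors $\beta_y$ that occur. By Cauchy–Schwarz, the second term has norm $\prec n^{-\theta/8}\|v\|_2$. The third has norm $\prec n^{-1/2}\|q\|_1\prec n^{-\theta/2}\|v\|_2$.

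Thus, outside a set of $\prec n^{1-3\theta/4}$ vertices, $\Phi-Gv$ has 2-norm $\prec n^{-\theta/8}\|v\|_2$. The number of its entries exceeding $n^{-1/2-\varepsilon}\|v\|_2$ is therefore $\prec n^{1-\theta/4}$, which is $O(n^{1-\varepsilon})$. ∎
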